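# A Sharp Threshold for Summaries in Operator Norm Low Rank Approximation Inside a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

For $A\in\mathbb R^{n\times d_A}$ and $B\in\mathbb R^{n\times d_B}$, let
$$\mathrm{OPT}:=\min_{\operatorname{rank}(X)\le k}\|AX-B\|_2 .$$
The fast algorithm of Gupta, Kacham and Woodruff for this problem compresses $B$ without looking at $A$. We ask how many bits any such compression needs, in the worst case over $n$. We assume $2k\le d_A\le d_B$, free shared randomness, and a small additive allowance for rounding.

The answer jumps at the approximation factor $2/\sqrt3$. For any fixed larger factor it is $\tilde\Theta(kd_B)$. For a factor $1+\epsilon\le 2/\sqrt3-\delta$, with $\delta>0$ fixed, it is
$$\tilde\Theta(d_Ad_B/\epsilon^2).$$
If one summary must serve all $A$ at once, the truncated SVD achieves $2/\sqrt3$, while any fixed smaller factor needs $\Omega(nd_B)$ bits (for large $n\ge d_B$ and $d_A\ge k+2$).

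For additive error $\epsilon\|B\|_2$ and stable rank at most $\rho$, we show that $\tilde O(kd_B+d_A(\rho+k)/\epsilon^2)$ bits suffice. We also show that $\Omega(kd_B+d_A\rho/\epsilon^2)$ bits are necessary when $2\le\rho\le d_B$ and both $\epsilon$ and $\epsilon^2d_A/\rho$ are below an absolute constant. Our upper bounds below the threshold concern size only, and are not efficient in time.

## 1. Introduction

A data matrix $B$ often has to be compressed before we know which features will be used to explain it. Later a feature matrix $A$ arrives, and we want a good rank-$k$ approximation of $B$ inside the column span of $A$. In the Frobenius norm this is well understood. Write $[B]_m$ for the rank-$m$ truncated SVD. Then $[B]_{\lceil k/\epsilon\rceil}$ is a projection-cost preserving sketch (Cohen et al., 2015), and it yields a $(1+\epsilon)$-approximation for every $A$.

We study the same question for the operator norm, written $\|\cdot\|$ from now on:
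$$\mathrm{OPT}:=\min_{\operatorname{rank}(X)\le k}\|AX-B\|. \tag{1}$$
Gupta, Kacham and Woodruff solve (1) from sketches $SB$, where $S$ is independent of the input. For $d_A\le d_B$ they obtain error $(1+\epsilon)\mathrm{OPT}$ from a sketch with $O(d_B^2/\epsilon^2)$ entries. Their main algorithm obtains error $\mathrm{OPT}+\epsilon\|B\|$, and its main sketch has
$$O\big(d_B\max(d_A,\mathrm{sr}(B))/\epsilon^4\big)$$
entries, where $\mathrm{sr}(B)=\|B\|_F^2/\|B\|^2$. The answer $X$ itself has only $O(kd_B)$ parameters. This leaves two questions:

(a) What accuracy can be reached from a summary of $B$ that is about as small as the answer?

(b) How large must a summary be to do better, if any encoding is allowed?

**Definition 1.1.** An *$(\alpha,\eta)$-summary of size $L$* consists of an encoder and a decoder that share randomness and know all parameters. The encoder maps a matrix $B$ with $\|B\|=1$ to $L$ bits. The decoder receives these bits and $A$, and returns a matrix $X$ of rank at most $k$. For each $A$ and $B$, with probability at least $2/3$,
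$$\|AX-B\|\le\alpha\,\mathrm{OPT}+\eta. \tag{2}$$
The summary is *for-all* if, with probability at least $2/3$, (2) holds for all $A$ simultaneously.

Let $L(\alpha,\eta)$ be the least size for which an $(\alpha,\eta)$-summary exists for every $n$. Let $L_\rho(\alpha,\eta)$ be the same quantity under the promise $\mathrm{sr}(B)\le\rho$. Some $\eta>0$ is needed because the entries are real numbers. Throughout we assume $2k\le d_A\le d_B$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(1/\epsilon)$ and $\log(1/\eta)$.

The usual closed form for (1) projects $B$ onto the span of $A$ and then truncates. It is a $\sqrt2$-approximation (Boutsidis, 2011; Boutsidis et al., 2014), and a $3\times2$ example in Gupta et al. shows that this is tight. Reversing the two steps does better: $X=A^+[B]_k$ is a $2/\sqrt3$-approximation, and it depends on $B$ only through $[B]_k$. A different $3\times 2$ example shows what is lost by forgetting the rest of $B$. Take $k=1$, a large $\lambda$, and
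$$B_\pm=\begin{bmatrix}\lambda&0\\0&\sqrt{1/3}\\0&\pm\sqrt{2/3}\end{bmatrix},\qquad A=\begin{bmatrix}\sqrt{\lambda^2-1}&0\\ \sqrt{2/3}&0\\0&1\end{bmatrix}. \tag{3}$$
For both signs $\mathrm{OPT}=1$, and $[B_+]_1=[B_-]_1$. However, as $\lambda\to\infty$, every rank-one $X$ has error at least $2/\sqrt3-o(1)$ on one of the two matrices. To beat this factor, a summary has to remember the sign.

We show that it has to remember $\Omega(d_Ad_B)$ such signs, and $\Omega(d_Ad_B/\epsilon^2)$ of them to reach $1+\epsilon$. So when $k\ll d_A$, the answer to (a) is $2/\sqrt3$. We then match the lower bound up to logarithms, which answers (b).

## 2. Related work

Write $P=AA^+$ and $Q=I-P$. Let $V\in\mathbb R^{d_B\times k}$ hold the top $k$ right singular vectors of $B$. The value of (1) was found by Sou and Rantzer (2012); see also Corollary 5 of Kacham and Woodruff (2021). We need the following version.

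**Theorem 2.1** (Parrott, 1978; Sou and Rantzer, 2012). *We have*
$$\mathrm{OPT}=\max\big(\|QB\|,\sigma_{k+1}(B)\big)=\min_{Y\in\mathbb R^{d_A\times k}}\|AYV^T-B\|.$$

The middle expression is clearly a lower bound on OPT. Parrott's theorem says that if the upper left block of a $2\times2$ block matrix is free, the least possible norm is the larger of the norms of the second block row and the second block column. Splitting the rows of $B$ by $P$ and its columns by $VV^T$ gives the second equality, and hence the first.

Kacham and Woodruff (2021) give a fast $(1+\epsilon)$-approximation for (1). It alternates between products with $A$ and with $B$, so it does not give a summary. The operator norm guarantees of Cohen et al. (2015, 2016) do come from sketches, but they carry an additive Frobenius norm term.

On the lower bound side, Li and Woodruff (2016) treat linear sketches that estimate the operator norm. Their bounds do not apply to our encoder, which may compute the SVD of $B$. Closest to our model is the work of Andoni et al. (2016) on arbitrary sketches of quadratic forms, with both for-each and for-all guarantees. There the decoder estimates a value, whereas ours only has to find a good solution. We know of no earlier lower bound for summaries for (1) beyond the cost of writing down the answer.

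Several of our tools are borrowed. The number $2/\sqrt3$ is the norm of triangular truncation on $2\times2$ matrices (Angelos et al., 1992), and Theorem 3.1 can also be derived from the block form of that fact together with Parrott's theorem. The counting step in Lemma 4.2 is the usual argument for the indexing problem (see Kremer et al., 1999). Lemma 5.3 is a Gaussian case of rejection sampling from shared randomness (Harsha et al., 2010).

Section 3 treats factors of at least $2/\sqrt3$. Section 4 proves the lower bounds, including our main result, Theorem 4.3. Section 5 gives the matching upper bounds. The table lists the sizes in bits, and the cited theorems give the parameter ranges.

| Guarantee | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| fixed factor above $2/\sqrt3$ | $\Omega(kd_B\log\frac1\eta)$ | $O(kd_B\log\frac1\eta)$ | 3.2 |
| factor $1+\epsilon\le2/\sqrt3-\delta$ | $\Omega_\delta(d_Ad_B/\epsilon^2)$ | $\tilde O(d_Ad_B/\epsilon^2)$ | 4.3, 5.2 |
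| additive $\epsilon$, stable rank $\le\rho$ | $\Omega(kd_B+d_A\rho/\epsilon^2)$ | $\tilde O(kd_B+d_A(\rho+k)/\epsilon^2)$ | 4.3, 5.2 |
| for-all, factor $2/\sqrt3$ | | $\tilde O(k(n+d_B))$ | 3.2 |
| for-all, factor $2/\sqrt3-\delta$ | $\Omega_\delta(nd_B)$ | $\tilde O(nd_B)$, by storing $B$ | 4.4 |

The additive bounds match up to logarithms when $k\le\rho$ or $d_A\le\epsilon^2d_B$.

We use five standard facts. For the first four see Vershynin (2018, Section 4.2 and Theorems 4.6.1 and 9.1.1), and for the last see Meckes (2019, Theorem 5.17). Here $C,c>0$ are absolute constants, and $S$ has $r$ rows and independent $N(0,1/r)$ entries.

- **(F1)** A ball of radius $s$ in a $D$-dimensional normed space has an $\eta$-net of size at most $(1+2s/\eta)^D$, and an $\eta$-separated subset of size at least $(s/\eta)^D$.
- **(F2)** Fix an $\ell$-dimensional subspace and $\delta\le1$. If $r\ge C(\ell+\log(1/\beta))/\delta^2$, then with probability at least $1-\beta$, every $v$ in the subspace has $|\|Sv\|^2-\|v\|^2|\le\delta\|v\|^2$.
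- **(F3)** For every matrix $M$, $\ \mathbb E\sup_{\|x\|\le1}|\|SMx\|-\|Mx\||\le C\|M\|_F/\sqrt r$.
- **(F4)** With probability at least $0.9$, a uniformly random $N\times m$ sign matrix has norm at most $\sqrt{\max(N,m)}+C\sqrt{\min(N,m)}$.
- **(F5)** Let $Z$ be a uniformly random $n\times d$ matrix with orthonormal columns, where $d<n$ and $n\ge3$. A function of $Z$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cnt^2}$.

## 3. The Truncated SVD as a Summary

**Theorem 3.1.** *For all $A$ and $B$, $\ \|AA^+[B]_k-B\|\le\frac2{\sqrt3}\,\mathrm{OPT}$.*

*Proof.* If $\mathrm{OPT}=0$, then $B=P[B]_k$. Otherwise scale so that $\mathrm{OPT}=1$. Put $Z=B-[B]_k$ and $T=ZZ^T$, so that $0\preceq T\preceq I$ and $\|QB\|\le 1$. The residual is $E=Q[B]_k+Z$. Since $[B]_kZ^T=0$,
$$EE^T=QBB^TQ-QTQ+T\preceq Q+T-QTQ .$$
Take any vector $v$, and let $y=Qv$ and $w=Pv$. Then $\|E^Tv\|^2\le\|y\|^2+(2y+w)^TTw$. Using $\|2T-I\|\le1$ and $y\perp w$,
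$$\begin{aligned}(2y+w)^TTw&\le\tfrac12\big(\|w\|^2+\|2y+w\|\,\|w\|\big)\\&\le\tfrac12\big(\|w\|^2+\tfrac16\|2y+w\|^2+\tfrac32\|w\|^2\big)=\tfrac13\|y\|^2+\tfrac43\|w\|^2 .\end{aligned}$$
Hence $\|E^Tv\|^2\le\frac43\|v\|^2$. □

**Theorem 3.2.** *Let $0<\eta\le1/10$.*

*(a) There is a deterministic for-all $(2/\sqrt3,\eta)$-summary of size $O(k(n+d_B)\log(1/\eta))$.*

*(b) For each fixed $\alpha>2/\sqrt3$, we have $L(\alpha,\eta)=\Theta(kd_B\log(1/\eta))$. The lower bound holds for every $\alpha\ge1$.*

*Proof.* Let $H=BV$, so that $[B]_k=HV^T$. In the upper bounds it is enough to obtain additive error $O(\eta)$.

For (a), use (F1) to send $\tilde H$ and $\tilde V$ within $\eta$ of $H$ and $V$ in operator norm. The decoder returns $A^+\tilde H\tilde V^T$, and Theorem 3.1 applies.

For the upper bound in (b), choose $0<\delta\le1/2$ with $2/\sqrt3+2\delta\le\alpha$. Draw a shared $S$ with $O(d_A/\delta^2)$ rows, so that with probability $0.9$ the conclusion of (F2) holds on the span of $A$ and $H$. Send $\tilde V$ and a matrix $\tilde H$ within $\eta$ of $SH$. The decoder returns $X=(SA)^+\tilde H\tilde V^T$.

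Let $U$ be an orthonormal basis for the span of $A$. Then $A(SA)^+=U(SU)^+$, and
$$\|U(SU)^+SH-PH\|=\|(U^TS^TSU)^{-1}U^TS^TSQH\|\le\frac{\delta}{1-\delta}\|QH\|\le2\delta\,\mathrm{OPT}.$$
Thus $\|AX-P[B]_k\|\le2\delta\,\mathrm{OPT}+O(\eta)$, and Theorem 3.1 finishes the upper bound.

For the lower bound, take $A=I_{d_A}$ and a radius $s$ with $6\eta\le s\le1$. If $k\ge2$, let the nonzero rows of $B$ form $\operatorname{diag}(1,M)$, where $M\in\mathbb R^{(k-1)\times(d_B-1)}$ and $\|M\|\le s$. If $k=1$, let the only nonzero row be $(\sqrt{1-\|M\|^2},M)$, where $M$ is a row vector of norm at most $s$. In both cases $\|B\|=1$ and $\mathrm{OPT}=0$, and $M$ ranges over a ball of dimension at least $kd_B/4$.

Restrict $M$ to a $3\eta$-separated set given by (F1). Some value of the shared randomness succeeds on two thirds of this set, and these matrices must have distinct messages. So
$$L=\Omega\big(kd_B\log(s/3\eta)\big),\quad\text{even if }\mathrm{sr}(B)\le1+ks^2. \tag{4}$$
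Now take $s=1$. □

## 4. Lower Bounds Below $2/\sqrt3$

All our hard instances have the shape of (3). Write $\mathbb R^n=\mathbb R^k\oplus\mathbb R^{n'}$. Let $\lambda\ge2$, and let $Z\in\mathbb R^{n'\times d'}$ have orthonormal columns, where $1\le d'\le d_B-k$. Define
$$B_Z=\operatorname{diag}(\lambda,\,2I_{k-1},\,Z),$$
padded with zero columns. Then $\|B_Z\|=\lambda$ and $\sigma_{k+1}(B_Z)=1$. Applied to $B_Z/\lambda$ and rescaled, an $(\alpha,\eta)$-summary has error at most $\alpha\,\mathrm{OPT}+\eta\lambda$ on $B_Z$.

A query is an affine subspace $\mathcal F\subseteq\mathbb R^{n'}$ of dimension at most $d_A-k$. Let $A_{\mathcal F}$ be a matrix with $d_A$ columns whose column span is
$$\operatorname{span}\{\sqrt{\lambda^2-1}\,e_1+v:\ v\in\mathcal F\}+\operatorname{span}\{e_2,\dots,e_k\}.$$
Finally, set $\kappa=\lambda^2/(\lambda^2-4/3)$. Note that $\kappa\le3/2$, and that $\kappa\to1$ as $\lambda\to\infty$.

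The next lemma says that solving (1) on these instances requires finding a short vector in $\mathcal F$ that is nearly orthogonal to the span of $Z$.

**Lemma 4.1.** *(i) If $\mathcal F$ contains a unit vector $v^*$ with $Z^Tv^*=0$, then $\mathrm{OPT}=1$ for $(A_{\mathcal F},B_Z)$.*

*(ii) Let $0<\theta\le1/3$. Suppose $\operatorname{rank}(X)\le k$ and $\|A_{\mathcal F}X-B_Z\|^2\le1+\theta$. Then the column span of $A_{\mathcal F}X$ contains exactly one vector $\sqrt{\lambda^2-1}\,e_1+v$ with $v\in\mathbb R^{n'}$. This $v$ lies in $\mathcal F$ and satisfies*
$$\|v\|^2+\frac{\|Z^Tv\|^2}{\theta}\le1+\kappa\theta. \tag{5}$$

We defer the proof to Section 4.3. The vector $v$ is determined by $A_{\mathcal F}$ and $X$, without reference to $Z$.

In example (3), $\mathcal F=\{(\sqrt{2/3},w):w\in\mathbb R\}$, and the choice $w=\mp\sqrt{1/3}$ gives $\mathrm{OPT}=1$. For any $v\in\mathcal F$, one of the two signs gives $\|Z^Tv\|^2\ge2/9$. The left side of (5) is then at least $4/3$, so (5) fails for any fixed $\theta<1/3$ once $\lambda$ is large. This proves the claim in the introduction.

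### 4.1. A single query

**Lemma 4.2.** *For each $\delta\in(0,1/3)$ there is a $\lambda_\delta\ge2$ such that the following holds. Let $\lambda\ge\lambda_\delta$ and $0<\theta\le1/3-\delta$. Let $m=d_A-k$, and let $d'\le d_B-k$ be a positive multiple of $m$. Then for some $n=O(k+d'/\theta^2)$, every encoder and decoder that achieve squared error at most $1+\theta$ with probability $2/3$, on each pair $(A_{\mathcal F},B_Z)$ with $\mathrm{OPT}=1$, use $\Omega_\delta(md'/\theta^2)$ bits.*

*Proof.* We hide random signs in $Z$, in such a way that each query reveals a constant fraction of the information in $m$ of them. The parameters $N$ and $b>0$ are chosen at the end.

*The instance.* Call $R\in\{\pm1\}^{N\times m}$ *good* if $b^2\|R\|^2/m\le1/3$. For good $R$, the matrix
$$Z(R)=\begin{bmatrix}\sqrt{2/3}\;I_m\\ -(b/\sqrt m)\,R\\ \big(\tfrac13I_m-\tfrac{b^2}{m}R^TR\big)^{1/2}\end{bmatrix}$$
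has orthonormal columns. If $R$ is not good, define $Z(R)$ by the same formula with $R$ replaced by $0$. Draw $G=d'/m$ independent uniform sign matrices, and let $Z=\operatorname{diag}(Z(R_1),\dots,Z(R_G))$. Our parameters will make each $R_g$ good with probability at least $0.9$.

*The queries.* Define $p>0$ by $p^2=b^2/(2/3+b^2)$. Fix a block $g$ and a row index $i$, and let $\sigma\in\{\pm1\}^m$ be row $i$ of $R_g$. Let $\mathcal F$ consist of the vectors
$$v=(w,\ \sqrt{1-p^2}\,e_i,\ 0),\qquad w\in\mathbb R^m,$$
supported on the rows of block $g$. This query does not depend on the signs. If $R_g$ is good, then with $w^*=p\sigma/\sqrt m$,
$$\|v\|^2=1-p^2+\|w\|^2,\qquad\|Z^Tv\|^2=\tfrac23\|w-w^*\|^2 .$$
Taking $w=w^*$ shows that $\mathrm{OPT}=1$, by Lemma 4.1(i).

If the decoder also succeeds, (5) gives a $w$ with $\|w-w^*\|^2\le\frac32\theta(p^2+\kappa\theta)$. Put $u=\sqrt m\,w/p$, and put $u=0$ if the decoder's output does not determine a $w$. With probability at least $0.9\cdot\frac23=0.6$,
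$$\|u-\sigma\|^2\le\omega m,\qquad\text{where }\ \omega:=\frac{3\theta}2\Big(1+\frac{\kappa\theta}{p^2}\Big). \tag{6}$$

*Counting information.* Suppose $\omega<1$. The event (6) forces $u\ne0$ and
$$\langle u,\sigma\rangle\ge\tfrac12\big(\|u\|^2+(1-\omega)m\big)\ge\|u\|\sqrt{(1-\omega)m}.$$
If $u$ and $\sigma$ were independent, this would have probability at most $\pi_0=\min(1/2,\,e^{-(1-\omega)m/2})$, by symmetry and Hoeffding's inequality. Write $\mathrm{kl}$ for binary relative entropy. Data processing gives
$$I(\sigma;u)\ge\mathrm{kl}(0.6\,\|\,\pi_0)\ge\max\big(0.02,\ 0.3(1-\omega)m-\ln2\big)=\Omega((1-\omega)m).$$
The $GN$ rows are independent of each other and of the shared randomness. Each $u$ is a function of the message and that randomness. Summing over the rows, the message length is
$$\Omega\big((1-\omega)\,mGN\big)=\Omega\big((1-\omega)Nd'\big). \tag{7}$$

*Parameters for small $\theta$.* Let $\theta_0=1/(\sqrt{27}(1+C))$, with $C$ from (F4). If $\theta\le\theta_0$, take $b=3\theta$ and $N=\lfloor m\theta_0^2/\theta^2\rfloor\ge m$. With probability at least $0.9$ we have $\|R\|^2\le(1+C)^2N$, and then $R$ is good. Since $b^2\le1/3$, we have $p^2\ge b^2=9\theta^2$. Hence $\omega\le\frac12+\frac14$, and (7) is $\Omega(md'/\theta^2)$.

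*Parameters near the threshold.* If $\theta>\theta_0$, it suffices to prove a bound of $\Omega_\delta(md')$ for $\theta=1/3-\delta$. For a small $\beta>0$, take
$$N=\max(1,\lfloor\beta^2m\rfloor),\qquad b^2=\frac1{3(1+C\beta)^2}.$$
If $N=1$, then $\|R\|=\sqrt m$ and $R$ is good. Otherwise (F4) shows that $R$ is good with probability at least $0.9$. As $\beta\to0$ and $\lambda\to\infty$, we have $p^2\to1/3$ and $\kappa\to1$, so
$$\omega\to\tfrac32\theta(1+3\theta)<1 .$$
Fix $\beta$ and $\lambda_\delta$, depending only on $\delta$, so that $1-\omega=\Omega_\delta(1)$ for all $\lambda\ge\lambda_\delta$. Since $N\ge\beta^2m/2$, (7) is $\Omega_\delta(md')$.

In both cases $n=k+G(2m+N)=O(k+d'/\theta^2)$. □

**Theorem 4.3.** *Let $2k\le d_A\le d_B$.*

*(a) For each $\delta>0$ there is a $c_\delta>0$ such that, if $1<1+\epsilon\le2/\sqrt3-\delta$ and $\eta\le c_\delta\epsilon$, then*
$$L(1+\epsilon,\eta)=\Omega_\delta(d_Ad_B/\epsilon^2).$$
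*The bound already holds for some $n=O(d_B/\epsilon^2)$.*

*(b) There is an absolute constant $c_0>0$ such that, if $\epsilon\le c_0$, $\ 2\le\rho\le d_B$ and $d_A\le c_0\rho/\epsilon^2$, then*
$$L_\rho(1,\epsilon)=\Omega(kd_B+d_A\rho/\epsilon^2).$$

*Proof.* In both parts $m=d_A-k\ge d_A/2$.

(a) The hypothesis forces $\delta,\epsilon<0.16$. Take $\lambda=\lambda_\delta$ and $c_\delta=\delta/\lambda$. When $\mathrm{OPT}=1$, the error on $B_Z$ is at most $1+\epsilon+\delta\epsilon\le2/\sqrt3-\delta/2$. So $\theta:=(1+\epsilon+\delta\epsilon)^2-1$ satisfies $2\epsilon\le\theta\le5\epsilon$ and $\theta\le1/3-\delta$. Let $d'$ be the largest multiple of $m$ that is at most $d_B-k$. Then $d'\ge d_B/4$, and Lemma 4.2 gives the bound.

(b) Let $\bar d=\min(d_B,c_0\rho/\epsilon^2)$. For $c_0\le 1$ we have $\bar d\ge\max(d_A,\rho)$. Let $d'$ be the largest multiple of $m$ that is at most $\bar d-k$, so $d'\ge\bar d/4$. Take $\lambda^2=\max(\lambda_{1/6}^2,\,8\bar d/\rho)$. Then
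$$\mathrm{sr}(B_Z)\le1+4\bar d/\lambda^2\le1+\rho/2\le\rho .$$
Also $\epsilon^2\lambda^2\le\max(c_0^2\lambda_{1/6}^2,\,8c_0)$, so $\theta:=3\epsilon\lambda\le1/6$ if $c_0$ is small. When $\mathrm{OPT}=1$, the squared error is at most $(1+\epsilon\lambda)^2\le1+\theta$. Lemma 4.2 gives a bound of
$$\Omega\Big(\frac{d_A\bar d}{\epsilon^2\lambda^2}\Big)=\Omega\Big(\frac{d_A\min(\bar d,\rho)}{\epsilon^2}\Big)=\Omega\Big(\frac{d_A\rho}{\epsilon^2}\Big).$$
The term $kd_B$ follows from (4) with $\eta=\epsilon$ and $s=6\epsilon$, since $1+36k\epsilon^2\le1+18c_0\rho\le\rho$. □

**Remark** (column subsets). Fix $\alpha<2/\sqrt3$ and a small enough $\eta$, and suppose $d_B\ge3d_A$. The bound $\Omega(d_Ad_B)$ persists under the promise that the span of $A$ is spanned by columns of $B$. With the near-threshold parameters we have $N\le m$, so all queries are spanned by vectors from one fixed list of at most $k+2d'$ vectors. Choose $d'$ maximal subject to $2k+3d'\le d_B$, and append the list to $B_Z$, scaled by a tiny constant. This changes OPT and $\|B_Z\|$ by an arbitrarily small amount. Deleting the new columns from a solution cannot increase its error, so the same proof applies.

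### 4.2. All queries at once

**Theorem 4.4.** *For each $\delta>0$ there is a $c_\delta>0$ such that the following holds. Suppose $d_A\ge k+2$, $\ n\ge\max(d_B,1/c_\delta)$ and $\eta\le c_\delta$. Then every for-all $(2/\sqrt3-\delta,\eta)$-summary has size $\Omega_\delta(nd_B)$.*

In particular, $B$ is essentially incompressible already for $k=1$ and $d_A=3$.

*Proof.* We may assume $\delta\le1/10$. Let $\theta=1/3-\delta$. Below we choose a large $\lambda$ and a small $\beta$, depending only on $\delta$. If $\eta\le\delta/(2\lambda)$, a successful summary has squared error at most $1+\theta$ whenever $\mathrm{OPT}=1$.

Let $n'=n-k$ and $d'=\min(d_B-k,\lfloor\beta^2n'/4\rfloor)$, which is $\Omega_\beta(d_B)$ for large $n$. For a fixed $Z_0$ and a random $Z$, we have $\mathbb E\|Z_0^TZ\|_F^2=d'^2/n'\le\beta^2d'/4$. By (F5),
$$\Pr\big[\|Z_0^TZ\|_F>\beta\sqrt{d'}\big]\le e^{-c\beta^2n'd'/4}.$$
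Greedy selection therefore gives a family of $e^{\Omega_\beta(nd_B)}$ matrices $Z$, any two of which satisfy $\|Z_i^TZ_j\|_F\le\beta\sqrt{d'}$.

Fix the shared randomness so that the summary succeeds on two thirds of the family. If $2^L$ is less than a third of the family size, then three successful members $Z_1,Z_2,Z_3$ have the same message. We show that this is impossible.

Averaging over the columns of $Z_i$ gives a column $z_i$ with $\sum_{j\ne i}\|Z_j^Tz_i\|^2\le2\beta^2$. In particular $z_1,z_2,z_3$ are orthonormal up to $O(\beta)$. Let $v_1$ be the normalization of $(I-Z_1Z_1^T)(z_2+z_3)$, and define $v_2$ and $v_3$ symmetrically. Then $Z_i^Tv_i=0$ and
$$v_1=(z_2+z_3)/\sqrt2+O(\beta),$$
and likewise for $v_2$ and $v_3$. Let $\mathcal F$ be the affine hull of $v_1,v_2,v_3$. By Lemma 4.1(i), all three instances have $\mathrm{OPT}=1$. The decoder answers them identically, so a single $v\in\mathcal F$ satisfies (5) for $Z_1$, $Z_2$ and $Z_3$.

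The Gram matrix of the $v_i$ is $\frac12(I+\mathbf 1\mathbf 1^T)+O(\beta)$, and $\|v\|^2\le3/2$. Hence the affine coefficients of $v$ are $O(1)$. It follows that $v=\sum_ix_iz_i+O(\beta)$ for some $x\in\mathbb R^3$ with $\sum_ix_i=\sqrt2$ and $\|x\|=O(1)$. Therefore
$$\|x\|^2\ge\tfrac23,\qquad\|v\|^2\ge\|x\|^2-O(\beta),\qquad\|Z_i^Tv\|^2\ge x_i^2-O(\beta).$$
Averaging (5) over $i$ gives
$$\frac43\le\|x\|^2\Big(1+\frac1{3\theta}\Big)\le1+\kappa\theta+O(\beta).$$
The right side tends to $4/3-\delta$ as $\lambda\to\infty$ and $\beta\to0$, a contradiction. □

### 4.3. Proof of Lemma 4.1

(i) Let $\mathcal Y$ be spanned by $\sqrt{\lambda^2-1}\,e_1+v^*$ and $e_2,\dots,e_k$. It lies in the span of $A_{\mathcal F}$. Every vector orthogonal to $\mathcal Y$ has the form $ty+u$, where
$$y=(e_1-\sqrt{\lambda^2-1}\,v^*)/\lambda$$
and $u\in\mathbb R^{n'}$ is orthogonal to $v^*$. For such a vector,
$$\|B_Z^T(ty+u)\|^2=t^2+\|Z^Tu\|^2\le\|ty+u\|^2 .$$
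So projecting $B_Z$ onto $\mathcal Y$ has error at most $1=\sigma_{k+1}(B_Z)$.

(ii) Let $\tau=1+\theta$ and $\Gamma=\tau I-B_ZB_Z^T$. This matrix is block diagonal. It is negative definite on $\mathbb R^k$ and positive definite on $\mathbb R^{n'}$.

Let $\mathcal Y$ be the column span of $A_{\mathcal F}X$. For $u\perp\mathcal Y$ we have $B_Z^Tu=(B_Z-A_{\mathcal F}X)^Tu$, so $u^T\Gamma u\ge0$. Hence $\mathcal Y^\perp\cap\mathbb R^k=\{0\}$, which means that the coordinate projection $\mathcal Y\to\mathbb R^k$ is onto. Since $\dim\mathcal Y\le k$, it is a bijection. This gives a unique $x=\sqrt{\lambda^2-1}\,e_1+v$ in $\mathcal Y$, and $v\in\mathcal F$ by the definition of $A_{\mathcal F}$.

Suppose $x^T\Gamma^{-1}x>0$, and let $y=\Gamma^{-1}x$. Then $y\notin\mathcal Y^\perp$ and $y^T\Gamma y>0$. Also $y^T\Gamma u=0$ for all $u\in\mathcal Y^\perp$. So the quadratic form of $\Gamma$ is nonnegative on a subspace of dimension $n-k+1$. That subspace meets $\mathbb R^k$ nontrivially, a contradiction. Therefore
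$$0\ge x^T\Gamma^{-1}x=-\frac{\lambda^2-1}{\lambda^2-\tau}+\frac1\tau\Big(\|v\|^2+\frac{\|Z^Tv\|^2}\theta\Big).$$
Finally,
$$\frac{\tau(\lambda^2-1)}{\lambda^2-\tau}=1+\frac{\theta\lambda^2}{\lambda^2-\tau}\le1+\kappa\theta. \qquad\square$$

## 5. Matching Upper Bounds

By Theorem 2.1, the row space of the solution can be fixed before $A$ is known. With $H=BV$ and $Z=B-[B]_k$,
$$\|AYV^T-B\|=\big\|[\,AY-H\ \ \ Z\,]\big\| .$$
So the decoder needs $Z$ only to evaluate $\|[E\ \ Z]\|$, where the columns of $E$ lie in one subspace of dimension at most $2d_A$. The encoder does not know this subspace. The following lemma shows that knowing its dimension is enough.

**Lemma 5.1.** *Let $\ell,t\ge1$, and let $\xi=2^{-\Lambda}$ for an integer $\Lambda\ge1$. An encoder holding $Z$, with $\|Z\|\le1$ and $\|Z\|_F^2\le t$, can send $O(\ell t\Lambda^4/\xi^2)$ bits that define a function $f$ with the following property. For each fixed subspace $\mathcal L$ of dimension at most $\ell$, with probability at least $0.9$,*
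$$\big|f(E)-\max(1,\|[E\ \ Z]\|)\big|\le3\xi$$
*for all matrices $E$ with columns in $\mathcal L$.*

We first use the lemma, and prove it afterwards.

> **Algorithm 1: Summary below the threshold**
>
> *Shared:* a Gaussian matrix $S$ with $r$ rows.
>
> **Encode**$(B)$
> 1. Let $B'=SB$, and let $V$ hold its top $k$ right singular vectors. Set $H=B'V$ and $Z=B'-HV^T$.
> 2. Send $\tilde H$ and $\tilde V$ within $\eta$ of $H$ and $V$.
> 3. Send the least positive multiple $z$ of $\eta$ with $z\ge\|Z\|$.
> 4. Send the message of Lemma 5.1 for $Z/z$, with $\ell=2d_A$ and parameters $t,\xi$.
>
> **Decode**$(A)$
> 1. Let $A'=SA$ and $F(Y)=z\,f\big((A'Y-\tilde H)/z\big)$.
> 2. Find $Y$ that minimizes $F$ up to $\eta$, and return $X=Y\tilde V^T$.

**Theorem 5.2.** *For $0<\epsilon,\eta\le1/2$ and $\rho\ge1$,*
$$L(1+\epsilon,\eta)=O\Big(\frac{d_Ad_B}{\epsilon^2}\log^4\frac1\epsilon+\frac{kd_B}{\epsilon^2}\log\frac1\eta\Big),$$
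$$L_\rho(1,\epsilon)=O\Big(\frac{d_A\rho}{\epsilon^2}\log^4\frac1\epsilon+k\Big(d_B+\frac{d_A}{\epsilon^2}\Big)\log\frac1\epsilon\Big).$$

*Proof.* Condition on an $S$ with $\|B'\|\le2$, and let $\mathrm{OPT}'$ be the optimum for $(A',B')$. Then $z\le3$. By (F1), steps 2 and 3 of the encoder use $O(k(r+d_B)\log(1/\eta))$ bits.

Apply Lemma 5.1 to the span of $A'$ and $\tilde H$, which does not depend on the randomness of step 4. Since $\|Z\|\le z\le\|Z\|+\eta$, with probability at least $0.9$ every $Y$ satisfies
$$\big|F(Y)-\|A'YV^T-B'\|\big|\le3\xi z+2\eta .$$
By Theorem 2.1, the decoder's $Y$ has $\|A'YV^T-B'\|\le\mathrm{OPT}'+6\xi z+5\eta$. In particular $\|A'Y\|=O(1)$. Replacing $V$ by $\tilde V$ gives
$$\|A'X-B'\|\le\mathrm{OPT}'+6\xi z+O(\eta). \tag{8}$$

*Relative error.* Take $r=O(d_B/\epsilon^2)$, so that with probability $0.99$ the conclusion of (F2) holds with accuracy $\epsilon$ on the span of $A$ and $B$. Then $\|B'\|\le2$, and $S$ preserves the cost of every $X$ within a factor $1\pm\epsilon$. Take $t=d_B$, and let $\xi$ be the power of two in $(\epsilon/2,\epsilon]$. Since $z\le\mathrm{OPT}'+\eta$, (8) gives
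$$\|AX-B\|\le(1+O(\epsilon))\mathrm{OPT}+O(\eta).$$
Step 4 uses $O(d_Ad_B\epsilon^{-2}\log^4(1/\epsilon))$ bits.

*Additive error.* Take $\eta=\epsilon$ and $r=O((d_A+\rho)/\epsilon^2)$. Apply (F3) and Markov's inequality to $M=[U\ \ B]$, where $U$ is an orthonormal basis for the span of $A$. With probability $0.99$ we have $\|B'\|\le2$ and, for all $X$,
$$\big|\|A'X-B'\|-\|AX-B\|\big|\le\epsilon(\|AX\|+1)\le\epsilon(\|AX-B\|+2). \tag{9}$$
With probability $0.99$ we also have $\|B'\|_F^2\le100\rho$. Take $t=100\rho/z^2$, and let $\xi$ be the largest power of two that is at most $\epsilon/(2z)$. This is at most $1/2$ because $z\ge\epsilon$. Then $t/\xi^2=O(\rho/\epsilon^2)$, so step 4 uses $O(d_A\rho\,\epsilon^{-2}\log^4(1/\epsilon))$ bits. By (8), (9) and $\mathrm{OPT}\le1$, the error is $\mathrm{OPT}+O(\epsilon)$.

In both cases the encoder sends an arbitrary message if a required norm bound on $B'$ fails. Rescaling $\epsilon$ and $\eta$ by constants completes the proof. □

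Inequality (9) alone shows that $O((d_A+\rho)/\epsilon^2)$ Gaussian rows suffice for additive error. The further saving comes from never sending the tail of $SB$. In its place the encoder points to shared Gaussian vectors that happen to be correlated with that tail.

**Lemma 5.3.** *Let $q$ and $D\ge1$ be known to both parties. An encoder holding positive semidefinite matrices $K_1,\dots,K_q$ with $\sum_i\operatorname{tr}K_i\le D$ can send $O(D)$ bits from which the decoder obtains vectors $s_1,\dots,s_q$. Their joint law is within total variation distance $0.02$ of $\nu=\bigotimes_iN(0,I+K_i)$.*

*Proof.* Let $\varphi$ be the density of $\nu$ with respect to the standard Gaussian law. Then
$$\ln\varphi\le\tfrac12\sum_is_i^TK_i(I+K_i)^{-1}s_i .$$
The right side is nonnegative and has mean at most $D/2$ under $\nu$. So the event $\varphi\le e^{50D}$ has $\nu$-probability at least $0.99$.

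The shared randomness lists $\lceil5e^{50D}\rceil$ independent standard Gaussian tuples. The encoder accepts each with probability $e^{-50D}\varphi\cdot\mathbf 1[\varphi\le e^{50D}]$, and sends the index of the first accepted tuple. Some tuple is accepted with probability at least $1-e^{-4.95}>0.99$. Its law is $\nu$ conditioned on the event above. □

*Proof of Lemma 5.1.* Let $T=ZZ^T$ and $g(E)=\max(1,\|[E\ \ Z]\|)$. For $\tau>1$, define
$$W(\tau)=(\tau I-T)^{-1}=\sum_{i\ge0}\tau^{-i-1}T^i .$$
Then
$$g(E)^2\le\tau\iff E^TW(\tau)E\preceq I. \tag{10}$$
We estimate $W(\tau)$ on $\mathcal L$ with error $O(\xi)W(\tau)^2$, which amounts to moving $\tau$ by $O(\xi)$. This tolerance lets us estimate $T^i$ with relative error $\xi i$, so high powers of $T$ need few samples.

*Splitting the series.* For $h\in\{1,2,4,\dots,1/(2\xi)\}$ and $j\ge0$, let
$$M_{h,j}=\sum_{i=h}^{2h-1}(2-i/h)^j\,T^i,\qquad a_{h,j}(\tau)=\tau^{-2h-1}\frac{(h\ln\tau)^j}{j!}.$$
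The matrices $M_{h,j}$ are positive semidefinite and do not depend on $\tau$. They satisfy $\|M_{h,j}\|\le h$ and $\operatorname{tr}M_{h,j}\le ht$. The exponential series gives
$$\sum_{j\ge0}a_{h,j}M_{h,j}=\sum_{i=h}^{2h-1}\tau^{-i-1}T^i,\qquad\sum_{j\ge0}a_{h,j}=\tau^{-h-1}\le\tau^{-2},\qquad0\le a_{h,j}\le\frac{2^{-j}}\tau. \tag{11}$$

*The message.* Let $J=4\Lambda+1$. For each of the $O(\Lambda^2)$ pairs $(h,j)$ with $j\le J$, the decoder is to receive $O(\ell\Lambda/(\xi h)^2)$ samples from $N(0,I+h\Lambda M_{h,j})$. We deliver all samples by one use of Lemma 5.3. Since $\operatorname{tr}(h\Lambda M_{h,j})\le h^2\Lambda t$, we may take $D=O(\ell t\Lambda^4/\xi^2)$.

Let $\hat C_{h,j}$ be the empirical second moment matrix of the samples for $(h,j)$, and let $\hat M_{h,j}=(\hat C_{h,j}-I)/(h\Lambda)$. Apply (F2) with accuracy $\xi h$ to the subspace $(I+h\Lambda M_{h,j})^{1/2}\mathcal L$, and take a union bound. With probability at least $0.9$, all these pairs and all $v\in\mathcal L$ satisfy
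$$|v^T(\hat M_{h,j}-M_{h,j})v|\le\xi h\,v^TM_{h,j}v+\frac\xi\Lambda\|v\|^2. \tag{12}$$

*Estimating the resolvent.* Define
$$\hat W(\tau)=\frac I\tau+\sum_h\sum_{j\le J}a_{h,j}(\tau)\hat M_{h,j}.$$
Let $1<\tau\le2/\xi^2$. By (11), the error of $\hat W(\tau)$ as a quadratic form on $\mathcal L$ has three parts.

1. The first term of (12), together with the omitted powers $i\ge1/\xi$, contributes at most $\xi\sum_{i\ge1}i\,\tau^{-i-1}T^i=\xi\,TW(\tau)^2$.
2. The second term of (12), summed over the $\Lambda$ values of $h$, contributes at most $\xi\tau^{-2}I$.
3. The omitted indices $j>J$ contribute at most $2^{-J}(\xi\tau)^{-1}I\preceq\xi\tau^{-2}I$.

Each part is at most $\xi W(\tau)^2$. So for all $v\in\mathcal L$,
$$|v^T(\hat W(\tau)-W(\tau))v|\le3\xi\,v^TW(\tau)^2v .$$
For a scalar $x\ge6\xi$, both numbers $x^{-1}\pm3\xi x^{-2}$ lie between $(x+6\xi)^{-1}$ and $(x-3\xi)^{-1}$. Applying this to the eigenvalues of $\tau I-T$ gives
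$$W(\tau+6\xi)\preceq\hat W(\tau)\preceq W(\tau-3\xi)\quad\text{on }\mathcal L,\quad\text{for all }\tau\in[1+6\xi,\,2/\xi^2]. \tag{13}$$

*The function $f$.* If $\|E\|>1/\xi$, set $f(E)=\|E\|$. Then
$$0\le g(E)-f(E)\le\sqrt{\|E\|^2+1}-\|E\|\le\xi .$$
Otherwise, let $f(E)^2$ be the least $\tau\in[1+6\xi,2/\xi^2]$ with $E^T\hat W(\tau)E\preceq I$, or $\infty$ if there is none. The value $\tau=g(E)^2+6\xi$ lies in this interval, and it qualifies by (10) and (13). Conversely, every qualifying $\tau$ has $g(E)^2\le\tau+6\xi$. So $|f(E)^2-g(E)^2|\le6\xi$. Both $f(E)$ and $g(E)$ are at least $1$, and hence $|f(E)-g(E)|\le3\xi$. □

The encoder of Lemma 5.3 searches an exponentially long list. We leave open whether the sizes in Theorem 5.2 can be reached in time comparable to that of Gupta et al.

## References

Alexandr Andoni, Jiecao Chen, Robert Krauthgamer, Bo Qin, David P. Woodruff, and Qin Zhang. On sketching quadratic forms. In *Innovations in Theoretical Computer Science (ITCS)*, 2016. arXiv:1511.06099.

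James R. Angelos, Carl C. Cowen, and Sivaram K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra and its Applications*, 170:117–135, 1992.

Christos Boutsidis. *Topics in Matrix Sampling Algorithms*. PhD thesis, 2011. arXiv:1105.0709.

Christos Boutsidis, Petros Drineas, and Malik Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2):687–717, 2014.

Michael B. Cohen, Sam Elder, Cameron Musco, Christopher Musco, and Madalina Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *Symposium on Theory of Computing (STOC)*, 2015. arXiv:1410.6801.

Michael B. Cohen, Jelani Nelson, and David P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *International Colloquium on Automata, Languages, and Programming (ICALP)*, 2016. arXiv:1507.02268.

Chirag Gupta, Praneeth Kacham, and David P. Woodruff. Fast operator norm low rank approximation inside a subspace. Manuscript.

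Prahladh Harsha, Rahul Jain, David McAllester, and Jaikumar Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1):438–449, 2010.

Praneeth Kacham and David P. Woodruff. Reduced-rank regression with operator norm error. In *Conference on Learning Theory (COLT)*, 2021. arXiv:2011.04564.

Ilan Kremer, Noam Nisan, and Dana Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

Yi Li and David P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016. arXiv:2202.09797.

Elizabeth S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Stephen Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30(3):311–328, 1978.

Kin Cheong Sou and Anders Rantzer. On generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436(7):2331–2341, 2012.

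Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
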